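\documentclass[10pt,aps,pre,amsmath,amssymb,notitlepage,nofootinbib]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\NN}{\mathcal N}
\newcommand{\LL}{\mathcal L}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\tor}[1]{\|#1\|_{\mathbb T}}
\newcommand{\op}[1]{\|#1\|_{\rm op}}

\begin{document}

\title{A non-convex continuous constraint satisfaction problem\\
whose SAT-UNSAT threshold is isostatic and clustered, but not critical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At the satisfiability threshold, the non-convex perceptron has the same singular gap and force distributions as jammed spheres. This universality has been attributed to non-convexity, to the splitting of the solutions into clusters, and to isostaticity. We prove that the three properties together do not imply it. Our example is a periodic perceptron: $N$ real variables range over a ball of radius $\sqrt N$, and $M$ Gaussian affine forms must stay at distance at least $\sigma$ from the integers. We treat all $M$ between $\alpha_0N$, with $\alpha_0>1$, and $O(N\log N)$. The critical value of $\sigma$ tends to $1/2$ when $M\propto N$, and to a non-trivial limit when $M\propto N\log N$. We locate the threshold to the precision of its fluctuations, and in the second regime we find their law. Close to the threshold there are exponentially many clusters, and two solutions are either nearly equal or nearly orthogonal. The threshold configuration has exactly $N+1$ contacts. Nevertheless its gaps are uniform and its forces half-Gaussian, so that $\gamma=\theta=0$, and these exponents hold down to the smallest gap and the weakest force. Just inside the UNSAT phase, the number of excess contacts is of the order of the pressure, instead of its square root.
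\end{abstract}

\maketitle

\section{Introduction}

Jammed packings of frictionless spheres are isostatic, and they are critical. Small gaps have density $h^{-\gamma}$ and small forces have density $f^{\theta}$, with mean field values $\gamma\simeq0.4127$ and $\theta\simeq0.4231$~\cite{CKPUZ}. These values saturate Wyart's stability bound $\gamma\ge1/(2+\theta)$~\cite{Wyart}. Under compression, the number of excess contacts grows as the square root of the pressure~\cite{OSLN}.

Franz and Parisi~\cite{FP} found the same exponents at the SAT-UNSAT threshold of the spherical perceptron with negative margin. Franz, Parisi, Sevelev, Urbani and Zamponi~\cite{FPSUZ} derived the scaling solution on both sides of that threshold. They conjectured that a large class of non-convex continuous constraint satisfaction problems (CSPs) jams in a phase with full replica symmetry breaking (fullRSB), with these exponents. They also asked which features of a model decide its universality class. For the perceptron itself the picture has since been confirmed. The relation $\gamma=1/(2+\theta)$ has been derived from the scaling equations~\cite{PZ26}, and a recent preprint obtains the exponents rigorously at margin $-1$~\cite{OAI}.

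Much less is known about the extent of the class. Isostaticity alone is not enough, since the replica solution of random linear programming is isostatic and regular~\cite{FP}. That problem is convex, however, and Ref.~\cite{FP} inferred that the singularities are tied to the fragmentation of the space of solutions. In agreement with this, the multilayer networks of Ref.~\cite{FHU} display the sphere exponents whenever they jam isostatically. One could therefore hope to sharpen the conjecture into a criterion: a non-convex random CSP whose solutions are clustered and whose threshold is isostatic belongs to the class of spheres.

The aim of this paper is to show that this criterion is false. We study a perceptron with periodic constraints, which in the relevant regime wind many times across configuration space. We prove that its equilibrium threshold is exactly isostatic and lies at the end of a clustered phase, while $\gamma=\theta=0$ and the contact law is linear. The solutions near the threshold have the two-level geometry associated with one step of replica symmetry breaking (1RSB). The example has a large parameter: either $M/N$ diverges, or the window allowed by each constraint shrinks as $N$ grows. We do not treat a model in which both stay fixed.

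The closest earlier results come from the 1RSB theory of spheres~\cite{PZ10}. At glass close packing in dimension $d$, a replica computation gives a linear contact law outside a Gardner-unstable window of width $1/\log d$~\cite{Ikeda}. Regular laws at leading order are thus compatible with critical behavior in a small window. For this reason we control the model down to individual contacts, and show that it has no such window.

Periodic activations have been studied with binary weights~\cite{SWP} and, in a planted form, in cryptography~\cite{CLWE}. Our general strategy, a second moment computation followed by a comparison with a planted ensemble, is that used for the pure $p$-spin model~\cite{Subag} and for the symmetric binary perceptron~\cite{SBP}. The specific difficulty is that isostatic states are soft. One has to show that they cannot reach a neighboring cluster by carrying even one constraint across its forbidden interval.

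The paper is arranged as follows. Section~\ref{sec:model} defines the model, counts its jammed states and states four lemmas. Section~\ref{sec:space} locates the threshold and describes the clusters. Section~\ref{sec:crit} derives the gap, force and contact laws. The lemmas are proved in the appendices.

\section{The model and its basic equations}
\label{sec:model}

\subsection{The periodic perceptron}

Let $\tor t$ be the distance from $t$ to $\Z$, and let $B=\{X\in\R^N:|X|^2\le N\}$. The constraints on $X\in B$ are
\begin{equation}\label{eq:model}
h_\mu(X)=\tor{\xi^\mu\cdot X+\phi_\mu}-\sigma\ \ge\ 0,\qquad \mu=1,\dots,M .
\end{equation}
The patterns $\xi^\mu$ are standard Gaussian vectors and the phases $\phi_\mu$ are uniform in $[0,1)$, all independent. Each $h_\mu$ has the form of the gap between two hard rods on a ring. Note that $\xi^\mu\cdot X$ is not divided by $\sqrt N$. The analytic constraints $\cos2\pi(\xi^\mu\cdot X+\phi_\mu)\le\cos2\pi\sigma$ have the same solutions.

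The threshold $\sigma_J$ is the largest $\sigma$ for which a solution exists. We write $w=\frac12-\sigma$ and $w_J=\frac12-\sigma_J$. A \emph{cluster} is a connected component of the set of solutions, and $\NN(w)$ is the number of clusters. All statements assume that $N\to\infty$ with
\begin{equation}\label{eq:range}
\alpha_0N\le M\le AN\log N ,
\end{equation}
where $\alpha_0>1$ and $A>0$ are fixed. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha_0$ and $A$ unless we say otherwise. ``With high probability'' is abbreviated w.h.p.

Let $\kappa_n$ be the volume of the unit ball of $\R^n$, and $\chi_l$ the norm of a standard Gaussian vector in $\R^l$. The parallelepiped spanned by $i\le N$ patterns has volume distributed as a product $\chi_N\cdots\chi_{N-i+1}$ of independent factors. We call its mean $d_i$. The central quantity is
\begin{equation}\label{eq:lambda}
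\lambda(w)=\binom MN(2w)^{M-N}\kappa_NN^{N/2}d_N
=\binom MN(2w)^{M-N}(2\pi N)^{N/2}\,\frac{\Gamma(\frac{N+1}2)}{\sqrt\pi\,\Gamma(\frac N2+1)} .
\end{equation}
Define $w_N$ by $\lambda(w_N)=1$, and put
\begin{equation}
\ell=\frac{Nw_N}{M-N}.
\end{equation}
This is the natural unit for gaps and for distances from the threshold. We call $w$ \emph{admissible} if $|w-w_N|\le\eps_0\ell$, where the constant $\eps_0$ is small enough that $w_N/2\le w\le2w_N$. For admissible $w=w_N+\eps\ell$, with $\eps$ of either sign,
\begin{equation}\label{eq:lameps}
\lambda(w)=\Big(1+\frac{\eps N}{M-N}\Big)^{M-N}\le e^{\eps N}.
\end{equation}
Since $\log\binom MN=O(N\log\log N)$, we also have
\begin{equation}\label{eq:scales}
(2w)^{M-N}=N^{-(\frac12+o(1))N},\qquad N^{-C}\le2w\le1-c,\qquad \ell\le\frac C{\log N}.
\end{equation}

\subsection{Cells and their mean number}

Let $\Xi$ be the $M\times N$ matrix of the patterns, and $\Xi_S$ its submatrix with rows in $S$. Consider the randomly shifted lattice $\LL=\phi+(\frac12,\dots,\frac12)+\Z^M$. The set of solutions is the union of the convex sets $P_b\cap B$, where
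\[
P_b=\{X\in\R^N:\ |\Xi X+b|_\infty\le w\},\qquad b\in\LL .
\]
These \emph{cells} are closed and disjoint, so the clusters are the non-empty sets $P_b\cap B$. The average over the phases turns $\sum_{b\in\LL}$ into $\int_{\R^M}\de b$. In particular $\E\NN(w)=\E\vol(\Xi B+[-w,w]^M)$.

For a compact convex set $K$ and a coordinate box with sides $l_\mu\ge0$, adding one segment at a time gives
\begin{equation}\label{eq:box}
\vol(K+{\rm box})=\sum_S\vol_{|S|}(K|\R^S)\prod_{\mu\notin S}l_\mu ,
\end{equation}
where $K|\R^S$ is the coordinate projection. Hence
\begin{equation}\label{eq:ai}
\E\NN(w)=\sum_{i=0}^Na_i,\qquad a_i=\binom Mi(2w)^{M-i}\kappa_iN^{i/2}d_i,\qquad a_N=\lambda(w).
\end{equation}

The ratio $\kappa_n/\kappa_{n-1}$ decreases with $n$. Therefore $\kappa_n\le\kappa_Nq^{n-N}$ for all $n\ge0$, with $q=\kappa_N/\kappa_{N-1}\sim\sqrt{2\pi/N}$. Moreover $d_i\le2d_N$, and $\binom M{i-1}/\binom Mi\le N/(M-N)$ for $i\le N$. For admissible $w$ it follows that
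\begin{equation}\label{eq:aibound}
a_i\,\frac{\kappa_{i+j}}{\kappa_i}\le2\lambda(w)\,(C\ell)^{N-i}q^j\qquad(0\le i\le N,\ j\ge0).
\end{equation}
Taking $j=0$, we obtain
\begin{equation}\label{eq:first}
\E\NN(w)=(1+o(1))\,\lambda(w).
\end{equation}

\subsection{Jammed states and the planted ensemble}

As $w$ decreases, the cell $b$ disappears at $\omega(b)=\min_{X\in\R^N}|\Xi X+b|_\infty$. Let $X(b)$ be a minimizer, put $u=\Xi X(b)+b$, and call $S=\{\mu:|u_\mu|=\omega\}$ the set of contacts.

Almost surely any $N$ patterns are linearly independent. Thus $|S|\ge N+1$, since otherwise all contacts could be opened at once. For almost every $b$, no $X$ makes $N+2$ of the $|u_\mu|$ equal, so $|S|=N+1$. The kernel of $\Xi_S^T$ is spanned by the vector $m_S$ of signed maximal minors of $\Xi_S$, which has no zero entry.

A point with $u_S=\omega s$, $s\in\{\pm1\}^S$, and $|u_\mu|<\omega$ elsewhere is a minimizer exactly when $s=\pm\sgn m_S$. This is the condition that the positive forces $f_\mu\propto|m_{S,\mu}|$ be balanced:
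\begin{equation}\label{eq:balance}
\sum_{\mu\in S}f_\mu s_\mu\xi^\mu=0 .
\end{equation}
The minimizer is then unique, and we call it the \emph{jammed state} of the cell. At fixed $(S,s)$, the linear map $(X,\omega,u_{S^c})\mapsto b=u-\Xi X$ has Jacobian $|m_S\cdot s|$. Consequently
\begin{equation}\label{eq:jac}
\de b=\sum_{S,s}J_{S,s}\,\de X\,\de\omega\,\de u_{S^c},\qquad
J_{S,s}=|m_S|_1\,\mathbf 1\{s=\pm\sgn m_S\},
\end{equation}
on the domain $|u_\mu|<\omega$, $\mu\notin S$. Integrating, the mean number of jammed states with $X(b)\in B$ and $\omega(b)\le w$, given $\Xi$, is $\lambda(w)L$. Here
\begin{equation}
L=\frac{\sum_{|T|=N}|\det\Xi_T|}{\binom MNd_N},\qquad \E L=1 .
\end{equation}

The \emph{planted ensemble} $\PP^*_w$ is the probability measure $\PP(\de\Xi)\,\de b/\lambda(w)$ on $\{X(b)\in B,\ \omega(b)\le w\}$. The mean number of these jammed states that have a given property is $\lambda(w)$ times its planted probability. Equation~\eqref{eq:jac} describes the ensemble completely.
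\begin{itemize}
\item[(P1)] The set $S$ is uniform. Given $S$, the following are independent: $X(b)$, uniform in $B$; $(\omega/w)^{M-N}$, uniform in $[0,1]$; the $u_\mu/\omega$ for $\mu\notin S$, uniform in $[-1,1]$; the patterns outside $S$, standard Gaussian; and $\Xi_S$, whose Gaussian law is reweighted by $|m_S|_1$.
\item[(P2)] The direction of $m_S$ has density at most $2$ with respect to the uniform law. Indeed, before reweighting, this direction $e$ is uniform and independent of $|m_S|$, and $|e|_1\le\sqrt{\pi/2}\;\E|e|_1$.
\item[(P3)] Given $S$, an event on $\Xi$ of Gaussian probability $p$ has planted probability at most $\sqrt{(N+1)p}$.
\end{itemize}
To check (P3), note that $\E\chi_l\,\E\chi_{l+1}=l$ and $\E\chi_{l+1}\le\sqrt{l+1}$ give
\begin{equation}\label{eq:rho}
\varrho_l:=l/(\E\chi_l)^2\le1+1/l .
\end{equation}
Hence $\E(\det\Xi_T)^2\le(N+1)d_N^2$ and $\E|m_S|_1^2\le(N+1)(\E|m_S|_1)^2$, and the Cauchy--Schwarz inequality applies.

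\subsection{The second moment}

The next four lemmas hold uniformly over admissible $w$. The first says that a planted state is tightly caged, and that its cage is surrounded by a wide empty region.

\begin{lemma}\label{lem:cage}
For each $\eta\in(0,1]$ there is $c_\eta>0$ such that, for large $N$, the following event $G_\eta$ has planted probability at least $1-e^{-c_\eta N}$.
\begin{itemize}
\item[(a)] $\op\Xi\le3\sqrt M$.
\item[(b)] If $|\Delta|\ge\eta\ell$, then $|u_\mu+\xi^\mu\cdot\Delta|>w$ for more than $c_\eta N$ indices $\mu$.
\item[(c)] If $\eta\ell\le|\Delta|\le N^{1/4}$, then $\tor{u_\mu+\xi^\mu\cdot\Delta}>w$ for some $\mu$.
\end{itemize}
\end{lemma}

The second says that the cage does not split. We call $b$ \emph{isolated} if no other cell contains a point of $B$ within distance $N^{1/4}$ of $X(b)$.

\begin{lemma}\label{lem:iso}
$\PP_w^*(b\text{ is isolated})\to1$.
\end{lemma}

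The last two say that distant states are correlated only through $L$.

\begin{lemma}\label{lem:L}
The variables $L^2$ are uniformly integrable, and $\log L$ is bounded in probability. If $M/N\to\infty$, then $\E(L-1)^2\to0$.
\end{lemma}

\begin{lemma}\label{lem:pair}
Let $\mathcal A$ be a bounded open subset of $\{(X,X'):|X-X'|>N^{1/4}\}$. The mean number of ordered pairs $b,b'\in\LL$ with $\omega(b),\omega(b')<w$ and $(X(b),X(b'))\in\mathcal A$ is at most
\[
(1+o(1))\,\lambda(w)^2\,\E L^2\,\frac{\vol\mathcal A}{(\vol B)^2},
\]
uniformly in $\mathcal A$.
\end{lemma}

Let $Y\le\NN$ count the isolated $b\in\LL$ with $X(b)\in B$ and $\omega(b)\le w$. By Lemma~\ref{lem:iso}, $\E Y=(1-o(1))\lambda$. The variable $L-\E[Y|\Xi]/\lambda$ lies in $[0,L]$ and has vanishing mean, so Lemma~\ref{lem:L} gives $\E[YL]=\lambda\E L^2-o(\lambda)$. Two states counted by $Y$ are more than $N^{1/4}$ apart, so Lemma~\ref{lem:pair} gives $\E Y(Y-1)\le(1+o(1))\lambda^2\E L^2$. Together with Eq.~\eqref{eq:first}, this proves
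\begin{equation}\label{eq:second}
\E(\NN-Y)=o(\lambda),\qquad \E(Y-\lambda L)^2\le\lambda+o(\lambda^2).
\end{equation}

\section{The space of solutions}
\label{sec:space}

\subsection{Location of the threshold}

\begin{theorem}\label{th:thr}
Under assumption~\eqref{eq:range} the following hold.
\begin{itemize}
\item[(i)] $\log\lambda(w_J)$ is bounded in probability. Equivalently, so is $N(w_J-w_N)/\ell$.
\item[(ii)] If $w=w_N+\eps\ell$ with $\eps\le\eps_0$ and $\eps N\to\infty$, then $\log\NN(w)-\log\lambda(w)$ is bounded in probability. For fixed $\eps$ the number of clusters is therefore exponential in $N$.
\item[(iii)] Suppose that $M/(N\log N)\to a>0$. If $\lambda(w)\to t\in(0,\infty)$, then $\NN(w)$ converges in law to a Poisson variable of mean $t$. In particular $\PP(\lambda(w_J)>t)\to e^{-t}$.
\end{itemize}
\end{theorem}

By Eq.~\eqref{eq:lambda} and Stirling's formula, the jamming line is given, in probability, by
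\begin{equation}
1-2\sigma_J\sim
\begin{cases}
(\alpha-1)\big(\alpha^\alpha\sqrt{2\pi N}\big)^{-1/(\alpha-1)} & \text{for } M=\lfloor\alpha N\rfloor,\ \alpha>1,\\[2pt]
e^{-1/(2a)} & \text{for } M\sim aN\log N .
\end{cases}
\end{equation}
The extreme value law in (iii) is that of the random energy model~\cite{REM}.

\begin{proof}
Fix $t>0$ and choose $w$ with $\lambda(w)=t$. Then $\lambda(w_J)\le t$ exactly when $\NN(w)\ge1$. Equations~\eqref{eq:first} and~\eqref{eq:second} give
\[
\PP(\NN\ge1)\le t+o(1),\qquad \PP(\NN=0)\le\PP(L\le t^{-1/4})+t^{-1/2}+o(1).
\]
With Lemma~\ref{lem:L} this proves (i). If $\lambda\to\infty$, Eq.~\eqref{eq:second} shows that $\NN/\lambda-L\to0$ in probability, which proves (ii).

For (iii), let $p=\lim2w=e^{-1/(2a)}$. Remove a fixed number $k$ of constraints, and use primes for the smaller system. Then $\lambda'\to tp^{-k}$, so $w$ is admissible for it. By Eq.~\eqref{eq:second} and Lemma~\ref{lem:L},
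\begin{equation}\label{eq:thin}
\limsup_N\E(p^kY'-t)^2\le tp^k .
\end{equation}
By (P1) and Lemma~\ref{lem:pair}, w.h.p.\ the $Y'$ isolated states have squared norms above $N/2$ and mutual scalar products $o(N)$. Their number is bounded in probability, so the least eigenvalue of their Gram matrix diverges. The values of the $k$ removed forms at these states are therefore asymptotically independent and uniform modulo one.

It follows that the number $Y''$ of these states that satisfy the removed constraints is asymptotically binomial with parameters $(Y',p^k)$. This law is within $p^k$, in total variation, of the Poisson law of mean $p^kY'$. Finally $Y''\le\NN$, and both have mean $t+o(1)$, so $\NN=Y''$ w.h.p. Letting $k\to\infty$ in Eq.~\eqref{eq:thin} concludes the proof.
\end{proof}

\subsection{Distances between solutions}

In the fullRSB description of jamming, nearly optimal configurations occur at a continuum of small mutual distances. Here there are only two possibilities, even when small distances are measured in units of $\ell$.

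\begin{theorem}\label{th:overlap}
Assume~\eqref{eq:range} and fix $\eta>0$.
\begin{itemize}
\item[(i)] There is $\eps>0$ such that w.h.p.\ any two solutions at $\sigma=\sigma_J-\eps\ell$ satisfy
\[
|X-X'|\le\eta\ell\qquad\text{or}\qquad|X\cdot X'|\le\eta N ,
\]
and some pairs do not satisfy the first inequality.
\item[(ii)] For each fixed $t>0$, w.h.p.\ any two solutions at $\sigma=\sigma_J-t\ell/N$ that lie in different clusters satisfy $|X\cdot X'|\le\eta N$.
\end{itemize}
\end{theorem}

Each cluster is convex. Thus (ii) excludes sub-basins of any size, on the scale of the fluctuations of $\sigma_J$.

\begin{proof}
We may take $\eta\le1$. Put $w=w_N+2\eps\ell$, which w.h.p.\ exceeds $w_J+\eps\ell$. By Eq.~\eqref{eq:DS} below, w.h.p.\ the least singular value of $\Xi$ is at least $c\sqrt M$. All cells then have diameter at most $C$. A cell that meets $B$ therefore has its jammed state in the ball $B^+$ of radius $\sqrt N+C$, and $\vol B^+\le e^{C\sqrt N}\vol B$.

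Consider the jammed states in $B^+$ with $\omega\le w$. The event $G_\eta$ depends only on $(\Xi,u)$. By Eqs.~\eqref{eq:lameps} and~\eqref{eq:jac}, the mean number of these states that violate $G_\eta$ is at most $\exp(C\sqrt N+2\eps N-c_\eta N)$. By Lemma~\ref{lem:pair}, the mean number of pairs of them with distance above $N^{1/4}$ and scalar product above $\eta N$ in modulus is at most $\exp(C\sqrt N+4\eps N-c\eta^2N)$. For small $\eps$, w.h.p.\ there are no such states and no such pairs.

Now let $X\in P_b$ and $X'\in P_{b'}$ be solutions. By Lemma~\ref{lem:cage}(b) they lie within $\eta\ell$ of $X(b)$ and $X(b')$, respectively. If $|X(b)-X(b')|\le N^{1/4}$, part (c) gives $|X-X'|\le3\eta\ell$. Otherwise $|X\cdot X'|\le2\eta N$. Renaming $\eta$ gives the dichotomy. Distant pairs exist because $Y\to\infty$ in probability at $w_N+\eps\ell/2$.

For (ii), choose $w$ so that $\lambda(w)$ is a large constant. With probability as close to one as we wish, $w\ge w_J+t\ell/N$ and $\NN(w)=Y$. Different clusters are then at distance at least $N^{1/4}-C$, and (i) applies.
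\end{proof}

\section{The SAT-UNSAT transition and its exponents}
\label{sec:crit}

\subsection{Contacts, gaps and forces}

\begin{theorem}\label{th:laws}
Assume~\eqref{eq:range}. W.h.p.\ there is exactly one solution $X_J$ at $\sigma=\sigma_J$. It lies in the interior of $B$, it has exactly $N+1$ contacts, and these carry a unique set of positive balanced forces of mean one. In probability, the empirical laws of the forces and of the rescaled positive gaps $h_\mu/w_J$ converge to
\begin{equation}
\frac2\pi e^{-f^2/\pi}\,\de f\ \text{ on }(0,\infty)\qquad\text{and}\qquad\text{the uniform law on }(0,1).
\end{equation}
Let $f_{(k)}$ be the $k$-th smallest force and $h_{(k)}$ the $k$-th smallest positive gap. For any sequence $k\to\infty$ with $k=o(N)$,
\begin{equation}\label{eq:order}
\frac{f_{(k)}}{\pi k/(2N)}\to1,\qquad\frac{h_{(k)}}{\ell k/N}\to1\qquad\text{in probability}.
\end{equation}
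For fixed $k$, the logarithms of both ratios are bounded in probability.
\end{theorem}

General exponents would give $f_{(k)}\asymp(k/N)^{1/(1+\theta)}$ and $h_{(k)}\asymp\ell\,(k/N)^{1/(1-\gamma)}$. Hence $\gamma=\theta=0$ on all scales. In particular, the global optimum of this CSP violates $\gamma\ge1/(2+\theta)$.

\begin{proof}
Take $\lambda(w)=t$. By Theorem~\ref{th:thr} and Eq.~\eqref{eq:second}, the event $\NN=Y\ge1$ has probability tending to one when first $N\to\infty$ and then $t\to\infty$. On this event every cell that meets $B$ has its jammed state in $B$, almost surely in the interior. The solutions at $\sigma_J$ are then the jammed states with the least $\omega$ among these.

Ties have probability zero. Indeed $\omega(b)=m_S\cdot b_S/(m_S\cdot s)$ is piecewise affine in $\phi$. The cells $b$ and $b+v$ can give the same affine function only if they have the same $(S,s)$ and $m_S\cdot v_S=0$. Since $v$ is integral, this almost surely forces $v_S=0$. The two jammed states then coincide, and so $v=0$.

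Any property of jammed states that has planted probability $o(1)$ is now w.h.p.\ absent from $X_J$, because the mean number of states having it is $t\cdot o(1)$. By (P1) and (P2), it remains to check the stated limits for two explicit laws. The gaps $\omega-|u_\mu|$ are $M-N-1$ independent uniform points of $[0,\omega]$, with $\omega/w_N\to1$. The forces are the moduli of $N+1$ independent Gaussians, divided by their average. The claims follow from the law of large numbers and from the representation of uniform order statistics by sums of exponential variables.
\end{proof}

\subsection{Energy, pressure and excess contacts in the UNSAT phase}

As in Ref.~\cite{FPSUZ}, we use the harmonic energy $H(X)=\frac12\sum_\mu h_\mu^2\,\mathbf 1\{h_\mu<0\}$. Let $n$ be the number of negative gaps. We define the pressure as $p=N^{-1}\sum_\mu|h_\mu|\,\mathbf 1\{h_\mu<0\}$, normalized here by the number of variables.

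\begin{theorem}\label{th:unsat}
Assume~\eqref{eq:range}. There is $\eps_1>0$ with the following property. Let $w=w_N-\eps\ell$, where $\eps=\eps(N)\le\eps_1$ and $\eps N\to\infty$, so that $(\sigma-\sigma_J)/(\eps\ell)\to1$ in probability. Then w.h.p.\ every minimizer of $H$ on $B$ satisfies
\begin{equation}
\frac HN\asymp\eps^2\ell^2,\qquad p\asymp\eps\ell,\qquad\frac nN-1\asymp\eps\asymp\frac p\ell .
\end{equation}
\end{theorem}

\begin{proof}
Given a minimizer $X$, choose $b\in\LL$ such that $u=\Xi X+b$ has $|u|_\infty\le\frac12$. Put $r_\mu=\sgn(u_\mu)(|u_\mu|-w)_+$, so that $H=|r|^2/2$.

At $X_J$ no constraint is violated by more than $2\eps\ell$. By the comparison with the planted ensemble just used, at most $(2\eps_1+o(1))N$ positive gaps of $X_J$ are below $2\eps\ell$. So at most $2N$ constraints are violated there, and w.h.p.
\begin{equation}\label{eq:rupper}
0<|r|\le3\eps\ell\sqrt N .
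\end{equation}

\emph{Counting minima.} The point $X$ also minimizes over $B$ the convex energy of its own cell, because that energy is everywhere at least $H$. Let $S$ now be the support of $r$, and put $y=b_S-w\sgn r_S=r_S-\Xi_SX$. The first order condition says that $-\Xi_SX$ is the point of the ellipsoid $\Xi_SB$ nearest to $y$. Thus $y$ determines $r_S$ and $b_S$, and $y\mapsto b_S$ is a piecewise translation. It also determines $X$: either $\Xi_S$ is injective, or $X=-\sqrt N\,\Xi_S^Tr_S/|\Xi_S^Tr_S|$. The remaining coordinates of $b$ range over a cube of side $2w$.

The mean number of cells whose minimum has $|S|=n$ and $0<|r|\le\rho$ is therefore at most
\[
\binom Mn(2w)^{M-n}\,\E\vol\{y\in\R^n:0<{\rm dist}(y,\Xi_SB)\le\rho\}.
\]
By the Steiner--Kubota formula~\cite{Schneider}, the $\rho$-neighborhood of a convex body in $\R^n$ has volume $\kappa_n\sum_i\binom ni\rho^{n-i}\bar V_i/\kappa_i$. Here $\bar V_i$ is the mean volume of its projections on $i$-dimensional subspaces. Rotation invariance gives $\E\bar V_i=\kappa_iN^{i/2}d_i$ for $i\le N$, and $\bar V_i=0$ for $i>N$. Using $\binom Mn\binom ni\le\binom MiM^j/j!$ for $j=n-i$, together with Eqs.~\eqref{eq:lameps} and~\eqref{eq:aibound}, we bound the mean number by
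\begin{equation}\label{eq:count}
2e^{-\eps N}\sum_{\substack{i+j=n\\0\le i\le N,\ j\ge1}}(C\ell)^{N-i}\,\frac{x^j}{j!},
\qquad x=\frac{M\rho q}{2w}\le\frac{C\rho\sqrt N}\ell .
\end{equation}

\emph{Energy.} For $\rho=c\eps\ell\sqrt N$ with $c$ small, $x\le\eps N/2$ and the sum of Eq.~\eqref{eq:count} over $n$ vanishes. With Eq.~\eqref{eq:rupper}, this gives $H\asymp\eps^2\ell^2N$.

\emph{Contacts.} Take $\rho=3\eps\ell\sqrt N$, so that $x\le C_1\eps N$. Three groups of terms in Eq.~\eqref{eq:count} have a vanishing total.
\begin{itemize}
\item The terms with $j\ge e^2C_1\eps N$, because there $x^j/j!\le e^{-j}$.
\item The terms with $j\le c_1\eps N$, because there $\sum_jx^j/j!\le(eC_1/c_1)^{c_1\eps N}\le e^{\eps N/2}$ for small $c_1$.
\item The terms with $N-i\ge c_1\eps N/2$, because $\ell\to0$.
\end{itemize}
In all other terms, $n-N=j-(N-i)\asymp\eps N$.

\emph{Pressure.} The measure used in the count is invariant under rotations of $\R^n$. The directions with $|r|_1\le\sqrt n\,|r|/2$ thus carry a fraction at most $e^{-cn}$ of it. The total mass is at most $Ce^{C_1\eps N}$, so for small $\eps_1$ such directions w.h.p.\ do not occur with $n\ge N$. Hence $Np=|r|_1\asymp\sqrt N|r|\asymp\eps\ell N$.
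\end{proof}

\section{Conclusions}

The periodic perceptron is a fully connected random CSP that is non-convex, clustered and exactly isostatic at its threshold. Yet it has neither the gap singularity, nor the force pseudogap, nor the square root contact law of spheres. The universality class conjectured in Ref.~\cite{FPSUZ} therefore cannot be characterized by those three properties. This does not affect the results of that paper on the spherical perceptron.

A natural interpretation is that non-convexity plays two separate roles. Globally it creates many clusters. Locally it provides the second order gain, upon opening a contact, on which Wyart's argument relies~\cite{Wyart,FP}. Our cells are flat, so only the first role is present.

Two questions remain open. First, we have described distances between solutions at the threshold, but we have not computed the Parisi function inside the SAT phase. Second, the proof of Lemma~\ref{lem:iso} uses $\ell^2\log N\to0$. If the forms wound a bounded number of times, $\ell$ would be of order one, and we expect that jumps between cells would then become relevant.

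\appendix

\section{The cage of a planted state}

We prove Lemma~\ref{lem:cage}. In this appendix an event is \emph{likely} if its planted probability is at least $1-e^{-cN}$, where $c$ may depend on $\eta$ and on the constants chosen below. We use the standard Gaussian concentration, comparison and contraction inequalities~\cite{Vershynin}. We also use the bound~\cite{DS} on the singular values $s_i$ of an $n\times k$ Gaussian matrix with $n\ge k$:
\begin{equation}\label{eq:DS}
\PP\big(\sqrt n-\sqrt k-t\le s_i\le\sqrt n+\sqrt k+t\ \text{ for all } i\big)\ge1-2e^{-t^2/2}.
\end{equation}
By Eq.~\eqref{eq:DS} and (P3), both (a) and $\op{\Xi_S}\le3\sqrt N$ are likely. By (P1), $\PP^*_w(\omega<w-t\ell)\le e^{-tN/2}$.

\subsection{Proof of (b)}

The set of violated inequalities grows along each ray from the origin. It is thus enough to exclude that some $\Delta=\eta\ell e$, with $|e|=1$, violates at most $\beta N$ of them. Here $\beta\le1/2$ is a small constant, and we may assume $\omega\ge w-\beta\eta\ell$.

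\emph{The direction $e$ is soft.} Normalize the forces by $|f|^2=N$, and put $z_\mu=s_\mu\xi^\mu\cdot e$ for $\mu\in S$. Then $|z|\le3\sqrt N$, and $z_\mu\le\beta$ with at most $\beta N$ exceptions.

By (P2), two properties of the forces are likely, for fixed $\beta$ and $t>0$. At most $2tN$ forces are below $t$. Moreover, any $\beta N$ forces have Euclidean norm at most $\beta^{1/3}\sqrt N$, provided $\beta$ is small. Equation~\eqref{eq:balance} gives $\sum f_\mu z_\mu=0$, and therefore
\[
\sum f_\mu|z_\mu|=2\sum f_\mu(z_\mu)_+\le C\beta^{1/3}N,\qquad
|z|_1\le\big(C\beta^{1/3}/t+3\sqrt{2t}\,\big)N .
\]
Given $\beta'>0$, we can choose $t$ and then $\beta$ so that $e$ belongs to
\[
\Theta=\{e:\ |e|=1,\ |\Xi_Se|_1\le\beta'N\}.
\]

\emph{There are few soft directions.} Write $\mathcal G(K)=\E\sup_{x\in K}g\cdot x$, with $g$ standard Gaussian. Delete $\lceil\tau N\rceil$ columns of $\Xi_S$, and apply Eq.~\eqref{eq:DS}, (P3) and the min-max principle. It is likely that at most $\lceil\tau N\rceil$ singular values of $\Xi_S$ are below $\tau\sqrt N/4$.

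Split $e$ along the corresponding subspace and its complement. The Sudakov--Fernique inequality gives
\[
\mathcal G(\Theta)\le\sqrt{\tau N+1}+\frac{4\,\mathcal G(Z)}{\tau\sqrt N},\qquad
Z=\{z:|z|\le3\sqrt N,\ |z|_1\le\beta'N\}.
\]
Truncating the coordinates of $g$ at a level $K$ shows that
\[
\mathcal G(Z)\le K\beta'N+3(N+1)\big[\E(|g_1|-K)_+^2\big]^{1/2}.
\]
For any $\zeta>0$ we can therefore choose $\tau$, $K$ and $\beta'$, in this order, so that $\mathcal G(\Theta)\le\zeta\sqrt N$.

\emph{Near contacts block the soft directions.} By (P1), it is likely that $n\ge c\eta N$ indices $\mu\notin S$ have $\omega-|u_\mu|\le\eta\ell/2$. Given $u$ and $\Xi_S$, their vectors $g^\mu=\sgn(u_\mu)\xi^\mu$ are independent and standard Gaussian. The inequality $\mu$ is violated as soon as $g^\mu\cdot e>1$.

Let $\psi(x)=\min\{(x-1)_+,1\}$ and $\bar\psi=\E\psi(g_1)>0$. By symmetrization and contraction,
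\[
\E\inf_{e\in\Theta}\sum_\mu\psi(g^\mu\cdot e)\ge n\bar\psi-2\sqrt n\,\mathcal G(\Theta).
\]
The infimum is a $\sqrt n$-Lipschitz function of the $g^\mu$. If $\zeta$ is small in terms of $\eta$, it is likely that it exceeds $n\bar\psi/2$. For small $\beta$ this is more than $\beta N$, which proves (b).

\subsection{Proof of (c)}

Put $\delta=(\log N)^{-2/3}$, so that $\ell=o(\delta)$ and $M\delta^2=o(N)$. Suppose that $\tor{u_\mu+\xi^\mu\cdot\Delta}\le w$ for all $\mu$.

Consider first $\eta\ell\le|\Delta|\le\delta$. Each index counted in (b) then has $|\xi^\mu\cdot\Delta|\ge1-2w\ge c$. By (a) there are at most $CM\delta^2=o(N)$ such indices, a contradiction.

It remains to treat the shells $\delta\le|\Delta|\le\log N$ and $\log N\le|\Delta|\le N^{1/4}$. In each we take a net of mesh $w\delta^3$. If the outer radius is $R$, the net has at most $(3R/(w\delta^3))^N$ points. By (a), the net point $\Delta'$ nearest to $\Delta$ satisfies
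\begin{equation}\label{eq:net}
\tor{u_\mu+\xi^\mu\cdot\Delta'}\le w':=w(1+\delta^2)\quad\text{for all but $9M\delta^2$ indices}.
\end{equation}
We show that it is likely that no net point does so. Passing to subsequences, there are two cases.

\emph{Case $\log(1/w)=O(\log\log N)$.} Equation~\eqref{eq:scales} gives $M\ge cN\log N/\log\log N$. We use the independent rows outside $S$, given $\omega\ge w-\ell$.

Each of these rows violates the inequality in Eq.~\eqref{eq:net} with probability at least $c\delta$. If $|\Delta'|$ is below a small constant, this is because $u_\mu\ge\omega-\delta$ and $\xi^\mu\cdot\Delta'/|\Delta'|\in(2,3)$ suffice. For larger $|\Delta'|$, the density of $\xi^\mu\cdot\Delta'$ modulo one is bounded below.

Thus Eq.~\eqref{eq:net} has probability at most $e^{-c\delta M}$, which is enough for the $e^{O(N\log\log N)}$ points of the inner net. On the outer net each row obeys the inequality with probability $(2+o(1))w$. There Eq.~\eqref{eq:net} has probability at most $N^{-(1/2-o(1))N}$, by Eq.~\eqref{eq:scales}, while the net has at most $N^{(1/4+o(1))N}$ points.

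\emph{Case $\log(1/w)/\log\log N\to\infty$.} Equation~\eqref{eq:net} implies $\tor{\xi^\mu\cdot\Delta'}\le3w$ for all but $o(M)$ of the $M$ rows. This is an event on $\Xi$ alone. Under the Gaussian law each row has probability at most $Cw/\delta=w^{1-o(1)}$. Since $M\le C(M-N)$, the union bound over both nets gives
\[
N^{N/4}\,w^{-(1+o(1))N}\,w^{(1-o(1))M}\le N^{-(1/4-o(1))N}.
\]
We conclude by (P3).\qed

\section{Absence of neighboring cells}

We prove Lemma~\ref{lem:iso}. Suppose that $G_1$ holds and that the cell $b+v$, with $v\in\Z^M\setminus\{0\}$, contains a point $X(b)+\Delta\in B$ with $|\Delta|\le N^{1/4}$. By Lemma~\ref{lem:cage}(c), $|\Delta|<\ell$. Since $|\xi^\mu\cdot\Delta+v_\mu|\le2w$, we have
\begin{equation}\label{eq:hop}
-v_\mu\,\xi^\mu\cdot\Delta\ge(1-2w)v_\mu^2\qquad\text{for all }\mu .
\end{equation}
The support $T$ of $v$ therefore has size $|T|\le|v|^2\le CM\ell^2=o(N)$.

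Remove the constraints in $T$, and consider the convex set
\[
P=\{X\in B:\ |\xi^\mu\cdot X+b_\mu|\le w\ \text{ for }\mu\notin T\}.
\]
It contains $X(b)$ and $X(b)+\Delta$. By Lemma~\ref{lem:cage}(b), its diameter is at most $2\ell$. Put $g=\sum_\mu v_\mu\xi^\mu/|v|$. By Eq.~\eqref{eq:hop}, the interval $g\cdot P$ has length at least $t=(1-2w)|v|$.

We now fix $v$ and estimate this event under the unrestricted measure $\PP(\de\Xi)\,\de b$. Under this measure $g$ is standard Gaussian and independent of $P$. Each $b_\mu$ with $\mu\in T$ must lie in $-\xi^\mu\cdot P+[-w,w]$, an interval of length at most $1+6\ell\sqrt M\le M$. Integrating over these coordinates, the planted probability $\pi_v$ of the event obeys
\begin{equation}\label{eq:piv}
\lambda\,\pi_v\le M^{|T|}\,\E\!\int\!\de b_{T^c}\,\mathbf 1\{P\ne\emptyset,\ {\rm diam}\,P\le2\ell\}\;\PP_g\big({\rm length}(g\cdot P)\ge t\big).
\end{equation}

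The Tsirelson--Vitale formula~\cite{Wills} states the following. For a non-empty compact convex set $P$, any point $x_0$ and any $r>0$,
\begin{equation}
\mathcal W_r(P):=\E\exp\sup_{x\in P}\Big[r\,g\cdot(x-x_0)-\frac{r^2}2|x-x_0|^2\Big]
=\sum_{j\ge0}\frac{r^j}{j!\,\kappa_j}\,\E\vol_j(\Gamma_jP),
\end{equation}
where $\Gamma_j$ is a $j\times N$ standard Gaussian matrix. Take $x_0\in P$. If $g\cdot P$ has length at least $t$, then $\pm g\cdot(x-x_0)\ge t/2$ for some $x\in P$ and some sign. By Markov's inequality, the integrand of Eq.~\eqref{eq:piv} is at most $2e^{-rt/2+2r^2\ell^2}\mathcal W_r(P)$, where $\mathcal W_r(\emptyset)=0$.

The integral of $\mathcal W_r(P)$ can be computed term by term. Indeed, $\int\de b_{T^c}\vol_j(\Gamma_jP)$ is the volume of the sum of the ellipsoid $\{(-\Xi_{T^c}X,\Gamma_jX):X\in B\}$ and the box $[-w,w]^{T^c}\times\{0\}$. By Eqs.~\eqref{eq:box} and~\eqref{eq:ai}, its mean is
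\[
\sum_{i=j}^N\binom{M-|T|}{i-j}(2w)^{M-|T|-i+j}\kappa_iN^{i/2}d_i
\le(2w)^{-|T|}\Big(\frac{2wN}{M-N}\Big)^j\sum_ia_i
\le2\lambda\,(2w)^{-|T|}(4\ell)^j .
\]
Furthermore,
\[
\sum_j\frac{x^j}{j!\,\kappa_j}=\int_0^\infty e^{-s+x\sqrt{s/\pi}}\,\de s\le2e^{x^2/(2\pi)} .
\]
Choosing $r=t/(20\ell^2)$ and using Eq.~\eqref{eq:scales}, we obtain
\[
\pi_v\le8\Big(\frac M{2w}\Big)^{|T|}e^{-rt/2+5r^2\ell^2}
=8\Big(\frac M{2w}\Big)^{|T|}e^{-t^2/(80\ell^2)}
\le8\,N^{C|T|}e^{-c|v|^2\log^2N}.
\]
The sum over $v\neq0$ is at most $8[(1+N^Ce^{-c\log^2N})^M-1]$, which tends to zero.\qed

\section{Decorrelation of distant states}

\subsection{Proof of Lemma~\ref{lem:L}}

Write $L=L_1L_2$, where $L_1$ is $\sqrt{\det\Xi^T\Xi}$ divided by its mean. The factor $L_2$ depends only on the column space of $\Xi$. It is therefore independent of $L_1$, and it has mean one.

The variable $L_1$ is a product of independent factors $\chi_l/\E\chi_l$ with $M-N<l\le M$. Hence $\E L_1^4$ and $\E L_1^{-1}$ are bounded. Since $\varrho_l=1+1/(2l)+O(l^{-2})$, we also have $\E L_1^2\sim\sqrt{M/(M-N)}$.

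If two sets $T,T'$ of size $N$ share $j$ rows, conditioning on these rows gives
\[
\E|\det\Xi_T\det\Xi_{T'}|=d_N^2\prod_{l=N-j+1}^N\varrho_l .
\]
The product is at most $N+1$, by Eq.~\eqref{eq:rho}. For uniform $T,T'$, we have $|j-N^2/M|\le N^{2/3}$ except with probability $e^{-cN^{1/3}}$. It follows that $\E L^2\sim(1-N/M)^{-1/2}\sim\E L_1^2$. Thus $\E(L_2-1)^2\to0$, and the three claims follow.\qed

\subsection{Proof of Lemma~\ref{lem:pair}}

\emph{Reduction to a lattice sum.} Let $Z(z)$ be the mean number of pairs as in the lemma, but with $b\in\LL$ and $b'\in\LL+z$. The function $\omega$ is continuous, and $X(\cdot)$ is continuous wherever the minimizer is unique. The conditions on the pair are open, so Fatou's lemma gives $Z(0)\le\liminf_{z\to0}Z(z)$. It therefore suffices to prove the bound for almost every $z$.

Let $F(b,b')$ be the indicator of the conditions. For a $\Z^M$-periodic function $\psi\ge0$,
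\[
\int_{[0,1)^M}\psi Z\,\de z=\E\iint F(b,b')\,\psi(b'-b)\,\de b\,\de b' .
\]
Apply Eq.~\eqref{eq:jac} to both $b$ and $b'$. Put $R=|X'-X|>N^{1/4}$, and rotate $X'-X$ onto the first axis; the $J_{S,s}$ do not change. Let $g$ be the first column of $\Xi$, and $\Xi'$ the remaining columns. Then $b'-b=u'-u-Rg$.

Let $\nu_{R,t}$ be the measure on $(\Z^M+t)/R$ that gives each point the weight $R^{-M}$ times the standard Gaussian density. Since $\psi$ is arbitrary, for almost every $z$ we obtain
\[
Z(z)\le\vol\mathcal A\ \Omega^2\sum_{S,S'}I_{S,S'},\qquad
I_{S,S'}=\sum_{s,s'}\ \sup_{R>N^{1/4},\,t}\E_{\Xi'}\!\int J_{S,s}J_{S',s'}\,\nu_{R,t}(\de g),
\]
where $\Omega=\int_0^w(2\omega)^{M-N-1}\de\omega$. Let $\bar J=2\E|m_S|_1=2(N+1)d_N$. We have $\lambda L=2\,\Omega\vol B\sum_S|m_S|_1$ and $\E L^2\ge1$. So it is enough to prove that, on average over $S$ and $S'$,
\begin{equation}\label{eq:goal}
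I_{S,S'}\le(4+o(1))\,\E\big[|m_S|_1|m_{S'}|_1\big]+o(\bar J^2).
\end{equation}
By Poisson summation, each coordinate of $\nu_{R,t}$ has mass $1+O(e^{-R^2})$ and second moment at most $2$. The coordinates outside $U=S\cup S'$ thus contribute a factor $1+o(1)$, and from now on $g\in\R^U$.

\emph{Dependence on $g$.} Let $E_S\subset\R^S$ be the two-dimensional kernel of $(\Xi'_S)^T$, and let $D_S$ be the volume spanned by the columns of $\Xi'_S$. The vector $m_S=m_S(g)$ is obtained by projecting $g$ on $E_S$, rotating by a right angle and multiplying by $D_S$. Its sign pattern is constant on the $2(N+1)$ sectors cut out in $E_S$ by $N+1$ lines. In particular $J_{S,s}J_{S',s'}$ depends only on the projection $\Pi g$ of $g$ on $V=E_S+E_{S'}$, a space of dimension at most four.

The variable $D_S$ is distributed as $\chi_3\cdots\chi_{N+1}$. Equation~\eqref{eq:rho} and $\E\chi_l^4=l(l+2)$ give
\begin{equation}\label{eq:Dmom}
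\E D_S^2\le C\bar J^2,\qquad\E D_S^4\le CN^2\bar J^4,\qquad\E|m_S|_1^2\le CN\bar J^2 .
\end{equation}
We always have $J_{S,s}\le\sqrt{N+1}\,D_S|g|$, and given $\Xi'$ only $2(N+1)$ patterns $s$ can occur. An event on $\Xi'$ of probability $p$ therefore contributes at most $N^C\sqrt p\,\bar J^2$ to $I_{S,S'}$.

Taking $p=1$, we may discard the pairs for which one of the blocks $S\cap S'$, $S\setminus S'$, $S'\setminus S$ has fewer than $\sqrt N$ elements. By Eq.~\eqref{eq:range}, such pairs form a fraction at most $e^{-cN/\log N}$ of the total.

\emph{The space $V$ avoids the lattice.} Put $\tau=N^{-7}$ and
\[
Q(k)={\rm dist}(k,V)^2+\frac{\tau^2}{1+\tau^2}|\Pi k|^2 .
\]
We claim that, except with probability $e^{-c\sqrt N}$,
\begin{equation}\label{eq:Q}
Q(k)\ge10^{-6}\qquad\text{for all }k\in\Z^U\setminus\{0\}.
\end{equation}
If this fails, some $y\in V$ with $\frac12\le|y|\le N^7$ lies within $10^{-3}$ of $\Z^U$. The law of $V$ is invariant under independent rotations of the three blocks. We may thus fix $V$, take a $10^{-3}$-net of that shell with at most $N^C$ points, and rotate it at random.

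Each net point has norm $\rho\in[\frac14,N^7]$ in some block, of size $n\ge\sqrt N$. After rotation, this component is $\rho\tilde g/|\tilde g|$ with $\tilde g$ standard Gaussian in $\R^n$. Except with probability $e^{-cn}$, $\sqrt n/2\le|\tilde g|\le2\sqrt n$. We round $\rho/|\tilde g|$ to a grid of mesh $10^{-3}/\sqrt n$ in $[1/(8\sqrt n),N^8]$. Failure of Eq.~\eqref{eq:Q} then requires ${\rm dist}(a\tilde g,\Z^n)\le4\cdot10^{-3}$ for some net point and one of $N^C$ grid values $a$.

The density of $a\tilde g_1$ modulo one is at most $1+1/(a\sqrt{2\pi})$. Hence $\tor{a\tilde g_1}>1/(100\sqrt n)$ with probability at least $0.9$. Except with probability $e^{-cn}$, half of the coordinates have this property, and the distance then exceeds $7\cdot10^{-3}$. A union bound proves the claim. By the previous step, we may assume Eq.~\eqref{eq:Q} from now on.

\emph{Removing the lattice.} We use the smoothing argument for lattice Gaussians~\cite{MR}. For $y\in V$, let $J^+_{S,s}(y)$ be the supremum of $J_{S,s}$ over the ball of radius $N^{-6}$ around $y$. Let $y=\Pi g+\tau\zeta$, with $\zeta$ standard Gaussian in $V$. Since $\PP(\tau|\zeta|\le N^{-6})\to1$,
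\[
J_{S,s}(g)J_{S',s'}(g)\le(1+o(1))\,\E_\zeta\,J^+_{S,s}(y)J^+_{S',s'}(y).
\]

For standard Gaussian $g$, let $p(y)$ be the density of $y$, and let $p(g|y)$ be the conditional density of $g$. The latter is Gaussian with covariance form $Q$. When $g$ is instead distributed according to $\nu_{R,t}$, Poisson summation bounds the density of $y$ by
\[
p(y)\,R^{-|U|}\!\!\sum_{g\in(\Z^U+t)/R}\!\!p(g|y)\ \le\ p(y)\sum_{k\in\Z^U}e^{-2\pi^2R^2Q(k)} .
\]

For an integer $j\ge1$, at most $N^{Cj}$ vectors $k$ have $Q(k)\le j$. Indeed, their projections are covered by $(C\sqrt j/\tau)^4$ unit balls of $V$. Two vectors that project into the same ball differ by an integer vector of squared norm at most $4j+4$, and there are at most $(2|U|+1)^{4j+4}$ of these. Since $R^2>\sqrt N$, Eq.~\eqref{eq:Q} shows that the sum over $k$ is $1+o(1)$, uniformly in $R$ and $t$.

Up to the discarded terms, we conclude that
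\begin{equation}\label{eq:plus}
I_{S,S'}\le(1+o(1))\,\E\Big[\sum_sJ^+_{S,s}(y)\sum_{s'}J^+_{S',s'}(y)\Big],
\end{equation}
where now $y=\sqrt{1+\tau^2}\,\Pi g$ with $g$ standard Gaussian.

\emph{Removing the supremum.} Write $\sum_sJ^+_{S,s}(y)=2|m_S(y)|_1+e_S$, and let $y_S$ be the projection of $y$ on $E_S$. If $y_S$ is farther than $N^{-6}$ from all the $N+1$ lines, then $e_S\le2\sqrt{N+1}\,D_SN^{-6}$. Otherwise $e_S\le2(N+1)^{3/2}D_S(|y_S|+1)$. The Gaussian integral of $(|y_S|+1)^2$ over these $N+1$ strips is at most $CN^{-5}$.

By Eq.~\eqref{eq:Dmom}, $\E e_S^2\le C\bar J^2/N^2$. The terms of Eq.~\eqref{eq:plus} that contain $e_S$ or $e_{S'}$ are therefore at most $C\bar J^2/\sqrt N$, by the Cauchy--Schwarz inequality. The remaining term is $4(1+\tau^2)\E[|m_S|_1|m_{S'}|_1]$. This proves Eq.~\eqref{eq:goal}.\qed

\end{document}
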